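\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\newcommand{\Flat}{\mathrm{Flat}^Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Err}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Optimal Generalization Rates from Symmetry-quotient Flatness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how much generalization follows from quotient flatness and quotient linear stability of two-layer ReLU networks, and how the answer depends on the metric placed on the quotient.
For inputs on the $d$-dimensional sphere, we prove that no metric that stays nondegenerate as the width grows can turn a flatness bound $F$ into a distribution-free error below the order $F^{(d-1)/(d+1)}n^{-2/(d+1)}$.
This lower bound holds for every learning rule.
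We also construct interpolants of a single neuron that have the same error and are linearly stable to all orders.
For $d\ge5$, the barrier is attained up to a factor $\log^2 n$ by the balanced metric.
The upper bound holds for every distribution and width once dead neurons are deleted, and needs no covering, local affinity, or norm assumption.
Finally, we find the rate of every radial metric in terms of one scalar function.
Several natural choices, including the metric obtained by normalizing incoming weights, give no distribution-free guarantee at all.
\end{abstract}

\section{Introduction}
Flatness is a long-standing explanation for the generalization of networks trained by Stochastic Gradient Descent (SGD) \cite{hochreiter,maying,wusu}.
Since rescaling a neuron changes the Hessian without changing the predictor \cite{dinh}, Miyagawa \cite{miyagawa} measures flatness on the quotient of the parameter space by its symmetries.
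For any Riemannian metric on the quotient, he bounds the Hessian trace of a linearly stable interpolant, and from it the population error.
Two issues decide how far these results can be improved.

One issue is the list of assumptions in the last step.
Small balls around the training inputs must cover most of the test mass, and the network must be affine on each ball.
The bound also contains gauge constants that flatness does not control.
In the raw parameter space, some assumption is unavoidable, because a flattest interpolant can memorize any sample in convex position \cite{wen}.
It is not clear whether this remains true on the quotient.

The other issue is the metric.
Removing symmetries does not single one out, and different metrics give different notions of flatness.
A counterexample for one metric therefore leaves open that a better metric exists.
We are led to ask: \textit{What is the best distribution-free generalization bound that quotient flatness, or quotient stability, can give under any choice of metric?}

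We answer this question, up to logarithms, for two-layer ReLU networks with inputs on $\Sp^d$, $d\ge5$.
With $n$ samples and flatness $F$, the answer is
\begin{align}\label{eq:psi}
\Psi_n(F):=\min\Bigl\{1,\;F^{\frac{d-1}{d+1}}\,n^{-\frac{2}{d+1}}\Bigr\}.
\end{align}
We first prove that $\Psi_n$ is a lower bound for every metric that does not degenerate with the width, and for every learning rule.
A metric may charge a steep neuron as much as it likes, but that neuron can be replaced by many neurons of moderate size.
The price of a slope $T$ is thus at most linear in $T$.

We next show that stability does not help the worst interpolant.
The networks in the first lower bound concentrate their curvature on a few samples, which stability could exclude.
A second construction spreads the curvature over the whole sample.
It has the same error, and every mini-batch step of its linearized dynamics is nonexpansive.

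Finally, we prove a matching upper bound.
Flatness barely constrains a neuron that is rarely active.
However, approximation of convex bodies by polytopes shows that all such neurons have small preactivations outside one set of small probability, whatever the distribution.
This gives the rate $\Psi_n$ for the balanced metric, and the exact rate of every radial metric.
Passing to the quotient therefore yields a guarantee that is false in the raw parameter space, but only for suitable metrics, and the curse of dimensionality remains.

\section{Related Work}
\subsection{Flatness, Stability, and Generalization}
The route from stability through input smoothness to generalization is due to \cite{maying}, and its quotient version to \cite{miyagawa}.
Both rely on covering assumptions.
For uniform inputs, the Hessian trace of a bias-free two-layer network controls its path norm \cite{wusu}.
Guarantees for the flattest interpolants of multi-index models are given in \cite{vardhan}.
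On the negative side, \cite{wen} memorizes points in convex position with one neuron per point and minimal raw Hessian trace.

The closest rates are those of \cite{liang1,liang2}, which concern the largest raw Hessian eigenvalue and build on the weighted variation norms of \cite{mulayoff}.
For uniform inputs on a ball, \cite{liang1} proves lower bounds with exponent $2/(d+1)$ using neurons supported on disjoint caps, together with upper bounds that do not match.
The bounds of \cite{liang2} split the input space by halfspace depth and deteriorate as the distribution approaches a sphere.
We borrow the cap neurons from \cite{wen,liang1} and the use of depth from \cite{liang2}.
Placing a small mass on a shattered set is classical \cite{ehkv}.
What is new here is that the lower bounds hold across metrics and under stability of all orders, and that they are matched for every distribution and width.

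\subsection{Metrics on the Symmetry Quotient}
Flatness was defined on a quotient manifold in \cite{rangamani}, and studied after normalizing hidden units in \cite{pittorino}.
That an invariant Hessian trace presupposes a metric is stressed in \cite{kristiadi}.
Our balanced metric is a cone metric of the kind used for optimization over measures \cite{chizat}.
We know of no earlier comparison of quotient metrics by the generalization rates they certify.

\section{Preliminaries}
Let $d\ge2$ and $q:=(d-1)/2$.
The sample $(x_i,y_i)_{i=1}^n$ consists of independent copies of $(X,Y)\in\Sp^d\times\R$, where $\Sp^d$ is the unit sphere of $\R^{d+1}$.
We write $P$ for the law of $X$ and $P_n$ for its empirical version.
The model is
\[
f_\theta(x)=\sum_{r=1}^m a_r(w_r\cdot x)_+=\sum_{r=1}^m s_r(\beta_r\cdot x)_+,
\qquad s_r:=\operatorname{sgn}a_r,\quad \beta_r:=|a_r|w_r .
\]
Positive rescalings and permutations of neurons act freely and properly where the $\beta_r$ are nonzero and the pairs $(s_r,\beta_r)$ are distinct.
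All our networks lie in this regular stratum, and the $\beta_r$ are local coordinates on its quotient.
Let
\[
\Err(f):=\E\min\{(f(X)-Y)^2,1\},
\]
and let $\Err_n(f)$ be the empirical average.
If $|f(X)|,|Y|\le M$, as in \cite{miyagawa}, then the mean squared error lies between $\Err(f)$ and $\max\{1,4M^2\}\Err(f)$.

A neuron is \textit{active} at $x$ if $\beta_r\cdot x>0$.
A network is \textit{live} if each of its neurons is active at some training input.
Deleting the other neurons does not change the training predictions.

\paragraph{Flatness and stability.}
Fix a Riemannian metric $g^Q$ on the quotient for each width.
Let $K_\theta(x)$ be the squared $g^Q$-norm of the differential $\sum_r s_r\one\{\beta_r\cdot x>0\}\,x\cdot d\beta_r$, and put
\[
\Flat(\theta):=\frac1n\sum_{i=1}^nK_\theta(x_i).
\]
At an interpolant with all $\beta_r\cdot x_i\ne0$, this is the trace of the quotient Hessian of the square loss \cite[Prop.~1]{miyagawa}.
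At such a point, let $a_i^Q$ be the quotient gradient of $f_\theta(x_i)$, and let $H_i:=a_i^Q\otimes a_i^Q$.
For a batch $I$ of $B$ indices drawn with replacement, let $A_I:=B^{-1}\sum_{b}H_{i_b}$.
The interpolant is \textit{one-step $2k$-mean stable} at learning rate $\eta$ if
$\E\|(\mathrm{Id}-\eta A_I)\xi\|^{2k}\le\|\xi\|^{2k}$ for every tangent vector $\xi$.
The case $k=1$, which we call \textit{mean-square stability}, implies $\Flat(\theta)\le2B/\eta$ \cite[Thm.~2]{miyagawa}.

\begin{definition}[Classes of metrics]
The metric is \emph{$\kappa$-nondegenerate} if, for every width, $g^Q\ge\kappa^{-1}\sum_r\|d\beta_r\|^2$ at all networks whose norms $\|\beta_r\|$ all lie in $[1,2]$.
It is \emph{neuron-wise} if
\[
g^Q=\sum_r d\beta_r^\top C_{s_r}(\beta_r)^{-1}d\beta_r
\]
for smooth positive definite matrix fields $C_\pm$ on $\R^{d+1}\setminus\{0\}$ that do not depend on the width.
It is \emph{radial} if moreover $C_\pm(\beta)=\lambda(\|\beta\|)\,\mathrm{Id}$.
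\end{definition}

A nondegenerate metric may couple the neurons arbitrarily.
The constant $\kappa$ fixes its scale, and at the networks in the definition,
\begin{align}\label{eq:count}
K_\theta(x)\le\kappa\cdot\#\{r:\beta_r\cdot x>0\}.
\end{align}
By compactness, every neuron-wise metric is $\kappa$-nondegenerate for some $\kappa$.
For such a metric, $K_\theta(x)$ is the sum of $x^\top C_{s_r}(\beta_r)x$ over the neurons active at $x$.

Two examples arise by restricting the Euclidean metric to a gauge.
Write $\beta=\alpha u$ with $\alpha>0$ and $\|u\|=1$.
The gauge $|a_r|=\|w_r\|$ gives the \textit{balanced metric}, with $C_\pm=\alpha(\mathrm{Id}+uu^\top)$ and $\kappa=4$.
The gauge $\|w_r\|=1$ gives the \textit{unit-weight metric}, with $C_\pm=uu^\top+\alpha^2(\mathrm{Id}-uu^\top)$.

\begin{definition}[Price of a slope]
For a neuron-wise metric and $T\ge2$, let
\begin{align*}
\varphi_-(T)&:=\inf_{\alpha>0}\ \max\{1,T/\alpha\}\ \min_{s,u,x}\ x^\top C_s(\alpha u)x,\\
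\varphi_+(T)&:=\inf_{\alpha>0}\ \max\{1,T/\alpha\}\ \max_{s,u,x:\ |u\cdot x|\le1/T}\ x^\top C_s(\alpha u)x,
\end{align*}
where $s=\pm1$ and $u,x\in\Sp^d$.
The rate associated with a function $\varphi$ is
\[
R_\varphi(n,F):=\sup_{T\ge2}\ \min\Bigl\{1,\ \frac{T^q}{n},\ \frac{F}{\varphi(T)}\Bigr\},
\]
with $F/0:=\infty$ for $F>0$ and $0/0:=0$.
\end{definition}

The factor $\max\{1,T/\alpha\}$ counts the neurons of norm $\alpha$ needed to reach slope $T$.
For a radial metric, $\varphi_-=\varphi_+$.
For the balanced metric, $\varphi_-(T)=T$ and $\varphi_+(T)\le2T$.
If $\varphi(T)=T$, then $R_\varphi(n,F)\le\Psi_n(F)$, since the last two terms of the minimum cross at $T^{q+1}=Fn$.

\section{A Barrier for Every Nondegenerate Metric}
We first give flatness the most favorable role: the teacher is known to be flat, and the learner may use this in any way.
A pair $(P,\theta^\star)$ is \textit{$F$-flat} if $|f_{\theta^\star}|\le1$ on the support of $P$ and $\E K_{\theta^\star}(X)\le F$.
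The labels are $Y=f_{\theta^\star}(X)$, so the teacher is an interpolant of expected flatness at most $F$.
Let $\mathfrak M(n,F)$ be the infimum, over all learning rules $\hat f$, of the supremum of $\E\,\Err(\hat f)$ over $F$-flat pairs.

\begin{theorem}[Lower bound for every learning rule]\label{thm:lower}
Let $d\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(a)] For every $\kappa$-nondegenerate metric and every $F\ge\kappa$,
\[
\mathfrak M(n,F)\ge\tfrac1{128}\,\Psi_n(F/\kappa).
\]
\item[(b)] For every neuron-wise metric and every $F>0$,
\[
\mathfrak M(n,F)\ge\tfrac1{16}\,8^{-q}\,R_{\varphi_+}(n,F).
\]
\end{enumerate}
See Appendix~\ref{app:lower} for the proof.
\end{theorem}

The constant in (a) is absolute, so a small constant error requires exponentially many samples in $d$ already at $F=\kappa$.
Part (b) can be much stronger.
For the unit-weight metric, the choice $\alpha=1/T$ gives $\varphi_+(T)\le2$.
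Hence $\mathfrak M(n,2)$ does not tend to zero.
For this metric, no bound that depends only on $d$, $n$, and the flatness can replace the generalization theorem of \cite{miyagawa}.

\subsection{Higher-order Stability Does Not Remove the Barrier}
Stability says more than flatness, since it also controls higher moments of $K_\theta(x_i)$ \cite[Thm.~3]{miyagawa}.
One might also hope for better rates when the target is simple.
The next example rules out both improvements.

\begin{theorem}[Stable interpolants with maximal error]\label{thm:stable}
There is an absolute constant $c>0$ with the following property.
Let the metric be $\kappa$-nondegenerate, and let $d\ge2$, $n\ge100$, and $F\ge26\kappa$.
Let $Y=(e_{d+1}\cdot X)_+$.
There is a distribution $P$ such that, with probability at least $3/4$, some live interpolant $\theta$ is bounded by $2$ on the support of $P$ and satisfies
\[
\max_{i\le n}K_\theta(x_i)\le F,
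\qquad
\Err(f_\theta)\ge c\,\Psi_n(F/\kappa).
\]
This interpolant is one-step $2k$-mean stable for all $k$ and $B$ if $\eta\le2/F$.
It is mean-square stable if $B\le n$, $\eta\le1/\kappa$, and $F\le B/(2\eta)$.
See Appendix~\ref{app:stable} for the proof.
\end{theorem}

In the construction, many training points each carry a few neurons that cancel at that point.
These neurons add up at one unseen point slightly outside the convex hull of the training points nearby.
Each sample sees little curvature, while the unseen point receives an error of order one.

\section{Quotient Flatness Implies Generalization without Local Covering}
We now show that the lower bounds are attained.
A neuron-wise flatness cannot detect neurons that are inactive on the whole sample, so the statement concerns live networks.
From here on, $C$ denotes a constant depending only on $d$.

\begin{theorem}[Distribution-free generalization]\label{thm:upper}
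Let $d\ge5$ and $n\ge3$, and let $(X,Y)$ have any distribution on $\Sp^d\times\R$.
With probability at least $1-1/n$, for all neuron-wise metrics and all live networks of any width,
\[
|\Err(f_\theta)-\Err_n(f_\theta)|
\le C\log^2 n\,\Bigl(R_{\varphi_-}\bigl(n,\Flat(\theta)\bigr)+n^{-1/2}\Bigr).
\]
In particular, for the balanced metric and $F\ge1$, every live interpolant with $\Flat(\theta)\le F$ has $\Err(f_\theta)\le C\,\Psi_n(F)\log^2n$.
See Appendix~\ref{app:upper} for the proof.
\end{theorem}

Compared with \cite[Thm.~4]{miyagawa}, the covering condition, local affinity, the Lipschitz constant of the target, and both gauge constants have disappeared.
At a balanced parameter, the raw and quotient gradients have the same Gram matrix.
The result therefore also applies to ordinary SGD at balanced minima.
It is consistent with the memorizing networks of \cite{wen}, which need not be balanced.

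Combining Thms.~\ref{thm:lower} and~\ref{thm:upper} gives the rate of each radial metric.

\begin{corollary}[Exact rates]\label{cor:rates}
Let $d\ge5$ and $n\ge3$.
For a radial metric, let $\varphi(T)=\inf_{\alpha>0}\max\{1,T/\alpha\}\lambda(\alpha)$.
Then, for $F\ge\lambda(1)$,
\[
C^{-1}R_\varphi(n,F)\le\mathfrak M(n,F)\le C\,R_\varphi(n,F)\log^2n .
\]
The same holds for the balanced metric with $\varphi(T)=T$ and $F\ge1$.
A nearly flattest live interpolant attains the upper bound.
See Appendix~\ref{app:rates} for the proof.
\end{corollary}

Table~\ref{tab:rates} lists examples.
Among the powers $\lambda(\alpha)=\alpha^p$, the rate improves as $p$ increases to $1$ and is lost entirely beyond $1$.
For $p>1$, splitting neurons makes every predictor arbitrarily flat.

\begin{table}[tb]
\centering
\caption{\textbf{Rates by metric.} The last column gives $\mathfrak M(n,F)$ up to logarithms, for fixed $F\ge2$ and $d\ge5$.}
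\label{tab:rates}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Metric & Price $\varphi_+(T)$ & Rate\\
\midrule
Balanced & between $T$ and $2T$ & $n^{-2/(d+1)}$\\
Radial, $\lambda=\alpha^p$ with $0<p\le1$ & $T^p$ & $n^{-2p/(d-1+2p)}$\\
Radial, $\lambda=\alpha^p$ with $p\le0$ or $p>1$ & at most $1$ & no decay\\
Unit-weight & at most $2$ & no decay\\
\bottomrule
\end{tabular}
\end{table}

Under stability, the intermediate exponents do not occur.

\begin{corollary}[From stability to generalization]\label{cor:stability}
Let $d\ge5$ and $n\ge3$.
\begin{enumerate}
\item[(a)] For the balanced metric, $B/\eta\ge1$, and any distribution, with probability at least $1-1/n$, every live mean-square stable interpolant has
$\Err(f_\theta)\le C\,\Psi_n(B/\eta)\log^2n$.
\item[(b)] Suppose a radial metric satisfies $\liminf_{\alpha\to0}\lambda(\alpha)/\alpha>0$ and $\lim_{\alpha\to\infty}\lambda(\alpha)=\infty$.
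Then the conclusion of (a) holds with the bound $C'n^{-2/(d+1)}\log^2n$, where $C'$ depends on $d$, $\lambda$, and $B/\eta$.
\item[(c)] For every other radial metric there is $\eta_0>0$ with the following property.
For each $n$, some distribution almost surely admits a live interpolant with $\Err(f_\theta)\ge1/2$ that is one-step $2k$-mean stable for all $k$, all $B$, and all $\eta\le\eta_0$.
\end{enumerate}
See Appendix~\ref{app:stability} for the proof.
\end{corollary}

Thm.~\ref{thm:stable} with $F=B/(2\eta)$ matches (a) in $n$, $B$, and $\eta$ whenever $B\le n$, $\eta\le1/\kappa$, and $B/\eta\ge52\kappa$.
Thus, for the balanced metric, the step from stability to flatness in \cite{miyagawa} loses at most a logarithmic factor in the worst case.

\section{Limitations}
For $2\le d\le4$, the proof of Thm.~\ref{thm:upper} applies with $q$ replaced by $2$, and we do not determine the exact rates.
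We also do not know whether a logarithmic factor is needed.
All rates are worst-case over distributions, and uniform inputs, for example, allow faster ones \cite{wusu}.
Metrics that degenerate with the width lie outside the barrier, and they can hide a norm.
For instance, if $g^Q=\sum_r\|d\beta_r\|^2/\sum_r\|\beta_r\|$, then the flatness of an interpolant is at least its path norm times the fraction of nonzero labels.
Metrics that depend on the data, and deeper networks, are not treated here.

\appendix
\section{Proofs}
Both constructions use the following standard fact.

\begin{lemma}[Packing]\label{lem:packing}
For $d\ge2$ and $\Delta>0$, the sphere $\Sp^{d-1}$ contains at least $\Delta^{-(d-1)}$ points with pairwise distances at least $\Delta$.
\end{lemma}
\begin{proof}
We may assume $\Delta<1$.
A cap of Euclidean radius $\Delta$ has angular radius $\vartheta<\pi/2$ with $\sin\vartheta\le\Delta$.
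The substitution $\sin\phi=\sin\vartheta\sin\psi$ gives
$\int_0^\vartheta\sin^{d-2}\phi\,d\phi\le\sin^{d-1}\vartheta\int_0^{\pi/2}\sin^{d-2}\psi\,d\psi$.
Hence the cap has normalized measure at most $\Delta^{d-1}$.
The caps around a maximal $\Delta$-separated set cover the sphere. \qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $\varphi(T):=\kappa T$ in case (a), and $\varphi:=\varphi_+$ in case (b).
Fix $T\ge2$.
We prove
\begin{align}\label{eq:lowerT}
\mathfrak M(n,F)\ge\frac1{16}\min\Bigl\{1,\frac{(T/8)^q}{n},\frac{F}{\varphi(T)}\Bigr\}.
\end{align}
Taking the supremum over $T$ gives (b), and taking $T=8(Fn/\kappa)^{1/(q+1)}$ gives (a).

\smallskip\noindent\textit{Sites.}
By Lemma~\ref{lem:packing}, choose $v_1,\dots,v_N\in\Sp^{d-1}$ with $N\ge(T/8)^q$ and $v_j\cdot v_l\le1-4/T$ for $j\ne l$.
Define the sites $z_j:=(v_j,1)/\sqrt2$ and the pole $z_0:=e_{d+1}$.
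For $0<t\le1/T$, consider the unit vectors
\[
u_j:=t\,z_j+\sqrt{1-t^2}\,(v_j,-1)/\sqrt2 .
\]
Then $u_j\cdot z_j=t$ and $u_j\cdot z_0=(t-\sqrt{1-t^2})/\sqrt2<0$.
For $l\notin\{0,j\}$,
\[
u_j\cdot z_l\le t+\sqrt{1-t^2}\,\frac{v_j\cdot v_l-1}{2}\le\frac{1-\sqrt3}{T}<0 .
\]

\smallskip\noindent\textit{Teachers.}
Fix $\epsilon>0$.
In case (a), choose $J=\lceil T\rceil$ distinct numbers $\alpha_1,\dots,\alpha_J\in[1,2]$.
In case (b), let $\Lambda(\alpha)$ be the maximum over $s,u,x$ in the definition of $\varphi_+(T)$.
Choose $\alpha$ with $\max\{1,T/\alpha\}\Lambda(\alpha)<\varphi(T)+\epsilon$, and let $J=\lceil T/\alpha\rceil\le2\max\{1,T/\alpha\}$.
Since $\Lambda$ is continuous, there are distinct $\alpha_1,\dots,\alpha_J\ge\alpha$ with $\sum_b\Lambda(\alpha_b)\le2(\varphi(T)+\epsilon)$.

In both cases $t:=1/\sum_b\alpha_b\le1/T$.
For $\sigma\in\{\pm1\}^N$, let $\theta_\sigma$ consist of the neurons $(\sigma_j,\alpha_bu_j)$, $j\le N$, $b\le J$.
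These pairs are distinct.
No neuron is active at $z_0$, and for $j\ge1$,
\begin{align}\label{eq:spike}
f_{\theta_\sigma}(z_j)=\sigma_j,
\qquad
K_{\theta_\sigma}(z_j)\le2(\varphi(T)+\epsilon),
\end{align}
where case (a) uses \eqref{eq:count}.

\smallskip\noindent\textit{Distribution.}
Take $\epsilon=F/4$ and $\pi_0:=\min\{1,N/(2n),F/(4\varphi(T))\}$.
Let $P$ give mass $\pi_0/N$ to each site and the remaining mass to $z_0$.
By \eqref{eq:spike}, each pair $(P,\theta_\sigma)$ is $F$-flat.

Draw $\sigma$ uniformly.
A given site is absent from the sample with probability at least $1-n\pi_0/N\ge1/2$.
In that event its label is independent of the learner's prediction.
Every real number is at distance at least $1$ from one of $\pm1$, so the conditional expected loss at that site is at least $1/2$.
The risk of any rule, averaged over $\sigma$, is therefore at least $\pi_0/4$.
This proves \eqref{eq:lowerT}. \qed
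\end{proof}

\subsection{Proof of Thm.~\ref{thm:stable}}\label{app:stable}
\begin{proof}
Put
\[
N:=\Bigl\lfloor\min\Bigl\{\frac n{50},\Bigl(\frac{Fn}{1920\kappa}\Bigr)^{\frac{d-1}{d+1}}\Bigr\}\Bigr\rfloor\ge1,
\qquad
\Delta:=N^{-\frac1{d-1}},
\qquad
\tau:=\frac{\Delta^2}{16}.
\]

\smallskip\noindent\textit{Distribution.}
Choose $\Delta$-separated points $v_1,\dots,v_N\in\Sp^{d-1}$.
Cluster $j$ consists of the \textit{outlier} $z_j:=(1+\tau)v_j$ and of $10n^2$ distinct unit vectors within distance $\Delta/8$ of $v_j$, called its \textit{anchors}.
For an anchor $a$ of cluster $j$ and $l\ne j$, we have $\|a-v_l\|\ge\Delta/2$.
Therefore
\begin{align}\label{eq:anchor}
\begin{split}
a\cdot z_j&\ge(1+\tau)(1-\tau/8)\ge1+\tau/2,\\
a\cdot z_l&\le(1+\tau)(1-2\tau)\le1-\tau .
\end{split}
\end{align}
We identify $z\in\R^d$ with the input $(z,1)/\sqrt{1+\|z\|^2}\in\Sp^d$.
Let $P$ give mass $1/(20n)$ to each outlier and spread the rest uniformly over all anchors.

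Call a cluster \textit{good} if its outlier is not sampled and its anchors are sampled at least $n/(4N)$ times in total.
The first requirement fails with probability at most $1/20$.
The count in the second has mean at least $n/(2N)\ge25$, so by the Chernoff bound it fails with probability at most $e^{-25/8}<1/20$.
By Markov's inequality, at least $N/2$ clusters are good with probability at least $4/5$.
Some anchor is sampled twice with probability at most $\binom n2/(10n^2)\le1/20$.
We work on the event, of probability at least $3/4$, that at least $N/2$ clusters are good and no anchor is repeated.

\smallskip\noindent\textit{The function.}
Choose $0<\epsilon<\tau/2$ such that $a\cdot a'<1-2\epsilon$ for all distinct anchors $a,a'$.
For an anchor $a$ of cluster $j$, define
\[
G_a(x):=2\bigl((a,\epsilon-1)\cdot x\bigr)_+-\bigl((a,2\epsilon-1)\cdot x\bigr)_+ .
\]
By \eqref{eq:anchor}, both preactivations are positive at $a$ and at $z_j$, and negative at every other point of the support.
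Where both are positive, $G_a(z)=(a\cdot z-1)/\sqrt{1+\|z\|^2}$.
Hence $G_a(z_j)\ge\tau/3$, and $G_a$ vanishes on the rest of the support.

For a good cluster $j$, let $S_j$ be its set of sampled anchors, and let
\[
\gamma_j:=\Bigl(\sum_{a\in S_j}G_a(z_j)\Bigr)^{-1}
\le\frac{12N}{n\tau}
=\frac{192\,N^{\frac{d+1}{d-1}}}{n}
\le\frac{F}{10\kappa}.
\]
Set $f(x):=(e_{d+1}\cdot x)_++\sum_{j\text{ good}}\gamma_j\sum_{a\in S_j}G_a(x)$.
The difference $f-Y$ equals $1$ at the outliers of good clusters and $0$ elsewhere on the support.
Thus $f$ interpolates, is bounded by $2$ on the support, and satisfies $\Err(f)\ge N/(40n)\ge c\,\Psi_n(F/\kappa)$.

\smallskip\noindent\textit{The parameters.}
Every $b>2$ is a sum of $\lceil b\rceil-1$ distinct numbers in $(1,2)$.
Write $b'=(b'+3)-3$.
A neuron of any norm $b'>0$ can then be replaced, without changing the function, by at most $6+b'$ neurons with the same direction, norms in $(1,2)$, and distinct pairs $(s,\beta)$.
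Apply this to both neurons of each $\gamma_jG_a$, whose norms sum to at most $3\sqrt2\gamma_j\le5\gamma_j$.
The resulting network $\theta$ is regular and live, and all its norms lie in $[1,2]$.
No preactivation vanishes at a training input.
Counting the target neuron as well, \eqref{eq:count} gives
\[
K_\theta(x_i)\le\kappa\bigl(13+5\max_j\gamma_j\bigr)\le F .
\]

\smallskip\noindent\textit{Stability.}
Every batch satisfies $0\preceq A_I\preceq F\,\mathrm{Id}$.
So $\|\mathrm{Id}-\eta A_I\|\le1$ for $\eta\le2/F$, which gives stability of all orders.

Let $H:=n^{-1}\sum_iH_i$.
Mean-square stability is equivalent to $\eta\,\E A_I^2\preceq2H$, and
\begin{align}\label{eq:second}
\E A_I^2=\frac1{Bn}\sum_iK_\theta(x_i)H_i+\Bigl(1-\frac1B\Bigr)H^2
\preceq\Bigl(\frac FB+\|H\|\Bigr)H .
\end{align}
Each added neuron is active at exactly one sample.
Hence the Euclidean Gram matrix of the $\beta$-gradients is $(x_i\cdot x_l)_{i,l}$ plus a diagonal matrix with entries at most $F/\kappa$.
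By nondegeneracy, the Gram matrix of the $a_i^Q$ is at most $\kappa$ times this matrix in the semidefinite order.
Its norm equals $n\|H\|$, so $\|H\|\le\kappa+F/n$.
Under the stated conditions, $\eta(F/B+\kappa+F/n)\le\frac12+1+\frac12=2$, as required. \qed
\end{proof}

\subsection{Proof of Thm.~\ref{thm:upper}}\label{app:upper}
The geometric input is the theorem of Bronshtein and Ivanov \cite{bi}: for $0<\epsilon\le1$, every nonempty compact convex subset of $[-1,1]^d$ is within Hausdorff distance $\epsilon$ of a polytope with at most $C\epsilon^{-q}$ vertices.
We use it in the manner of coresets for directional width \cite{ahv}.

\begin{lemma}[Rarely active neurons are jointly small]\label{lem:rare}
Let $P$ be any probability measure on $\Sp^d$, and let $U:=\{u\in\Sp^d:P(u\cdot X>0)\le\delta\}$.
For every $\tau>0$,
\[
P\bigl(u\cdot X>\tau\text{ for some }u\in U\bigr)\le C\,\delta\,\tau^{-q}.
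\]
\end{lemma}
\begin{proof}
For $\tau\ge1$ the event is empty, so let $\tau<1$.
The points $\bar u:=u/\|u\|_\infty$, $u\in U$, lie on the $2(d+1)$ faces of $[-1,1]^{d+1}$.
It suffices to treat the points on one face.
Let $Q$ be their convex hull.

Approximate the closure of $Q$ within $\tau/3$ by a polytope with at most $C\tau^{-q}$ vertices.
Move each vertex by at most $2\tau/3$ to a point of $Q$.
By Carath\'eodory's theorem, each new vertex is a convex combination of at most $d+1$ points $\bar u$.
We obtain $V\subset U$ with $|V|\le C\tau^{-q}$ such that every point of $Q$ is within $\tau$ of $\operatorname{conv}\{\bar v:v\in V\}$.

If $x\in\Sp^d$ and $u\cdot x>\tau$, then $\bar u\cdot x>\tau$.
So some point of the latter hull has a positive inner product with $x$, and hence $v\cdot x>0$ for some $v\in V$.
This event has probability at most $|V|\delta$. \qed
\end{proof}

\begin{proof}[of Thm.~\ref{thm:upper}]
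Let $L:=\log n$.
Below, $k\in[1,n]$, $T\in[2,2n]$, and $G\in[1/n,2]$ range over integer powers of two.
Each takes $O(L)$ values.
Steps 1--3 involve neither a metric nor a particular network.

\smallskip\noindent\textit{Step 1: activation probabilities.}
Open hemispheres have VC dimension $d+1$.
The relative deviation inequality \cite[Thm.~5.1]{bbl} gives, with probability at least $1-1/(2n)$,
\[
P(u\cdot X>0)\le2P_n(u\cdot X>0)+CL/n
\qquad\text{for all }u .
\]
On this event, a direction that is active on at most $2k$ samples belongs to the deterministic set
\[
U_k:=\{u\in\Sp^d:P(u\cdot X>0)\le C_0kL/n\},
\]
where $C_0$ depends only on $d$.

\smallskip\noindent\textit{Step 2: the exceptional set.}
Define the open set
\[
D_T:=\bigcup_k\bigl\{x:u\cdot x>\sqrt k/T\text{ for some }u\in U_k\bigr\}.
\]
By Lemma~\ref{lem:rare},
\begin{align}\label{eq:exceptional}
P(D_T)\le C\sum_k\frac{kL}{n}\Bigl(\frac{T}{\sqrt k}\Bigr)^q\le C\,\frac{L^2T^q}{n}.
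\end{align}
The last inequality uses $q\ge2$, and this is the only use of $d\ge5$.

\smallskip\noindent\textit{Step 3: uniform convergence outside $D_T$.}
Let $\mathcal D_T$ consist of $0$ and all functions
\[
\psi(x)=\pm\frac Tk\,(u\cdot x)_+\,\one\{x\notin D_T\},
\qquad u\in U_k .
\]
By the definition of $D_T$, such a function satisfies $|\psi|\le k^{-1/2}\le1$.
It is nonzero with probability at most $C_0kL/n$, so $\E\psi(X)^2\le C_0L/n$.

Restricting $u$ to a $1/(nT)$-net of each $U_k$ leaves at most $n^C$ functions and changes each $\psi$ by at most $1/n$ uniformly.
Let $\varepsilon_i$ be independent random signs.
By Bernstein's inequality \cite{blm}, the expected maximum of $N'$ sums of independent centered variables bounded by $1$, each sum having variance at most $v$, is at most $\sqrt{2v\log N'}+\frac13\log N'$.
With $v=C_0L$ and $N'=n^C$, this gives
\[
\E\sup_{\psi\in\mathcal D_T}\Bigl|\sum_{i=1}^n\varepsilon_i\psi(x_i)\Bigr|\le CL .
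\]
Consequently, the class $\mathcal H_{T,G}:=nG\cdot\operatorname{conv}\mathcal D_T$ has Rademacher complexity at most $CGL$.

The loss is $2$-Lipschitz and takes values in $[0,1]$.
We apply symmetrization, contraction, and the bounded differences inequality \cite{blm}, followed by a union bound over $T$ and $G$.
With probability at least $1-1/(2n)$, for all $T$ and $G$,
\begin{align}\label{eq:uniform}
\begin{split}
\sup_{h\in\mathcal H_{T,G}}|\Err(h)-\Err_n(h)|&\le CGL+C\sqrt{L/n},\\
P_n(D_T)&\le P(D_T)+C\sqrt{L/n}.
\end{split}
\end{align}

\smallskip\noindent\textit{Step 4: a flat network.}
Assume the events of Steps 1 and 3.
Fix a neuron-wise metric and a live network $\theta$.
The empty network is covered by \eqref{eq:uniform}, so suppose $F:=\Flat(\theta)>0$.
Let $R:=R_{\varphi_-}(n,F)$.
The claim is trivial if $R=1$, so suppose $R<1$.

Let $T\ge2$ be the smallest power of two with $T^q/n>R$.
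Choose $G$ with $\max\{R,1/n\}\le G\le2\max\{R,1/n\}$.
Then $T\le2n$ and $T^q/n\le2^qG$.
Since both $1$ and $T^q/n$ exceed $R$, the definition of $R$ forces $F/\varphi_-(T)\le R$.

Let $k_r\ge1$ be the number of samples at which neuron $r$ is active.
By the definition of $\varphi_-$, this neuron contributes at least $\varphi_-(T)\min\{1,\|\beta_r\|/T\}$ to $K_\theta$ at each of those samples.
Summing over neurons and samples gives
\begin{align}\label{eq:budget}
\sum_rk_r\min\{1,\|\beta_r\|/T\}\le\frac{nF}{\varphi_-(T)}\le nG .
\end{align}
Let $k(r)$ be the power of two with $k(r)\le k_r<2k(r)$.
By Step 1, the direction of neuron $r$ belongs to $U_{k(r)}$.

Let $E$ be the union of the active sets of the neurons with $\|\beta_r\|>T$.
By \eqref{eq:budget}, their counts $k_r$ sum to at most $nG$.
Hence $P_n(E)\le G$ and $P(E)\le C_0LG$.

Let $h$ be the sum of the remaining neurons, multiplied by $\one\{x\notin D_T\}$.
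Each term of $h$ is $\|\beta_r\|k(r)/T$ times an element of $\mathcal D_T$.
By \eqref{eq:budget}, these coefficients sum to at most $nG$, so $h\in\mathcal H_{T,G}$.
Finally, $f_\theta=h$ outside $D_T\cup E$.
Together with \eqref{eq:exceptional} and \eqref{eq:uniform}, this yields
\begin{align*}
|\Err(f_\theta)-\Err_n(f_\theta)|
&\le|\Err(h)-\Err_n(h)|+P(D_T\cup E)+P_n(D_T\cup E)\\
&\le CL^2\bigl(G+n^{-1/2}\bigr),
\end{align*}
which is the first claim.
For the balanced metric and $F\ge1$, we have $R_{\varphi_-}(n,F)\le\Psi_n(F)$ and $n^{-1/2}\le\Psi_n(F)$.
This gives the second claim. \qed
\end{proof}

\subsection{Proof of Cor.~\ref{cor:rates}}\label{app:rates}
\begin{proof}
The lower bound is Thm.~\ref{thm:lower}(b), with $\varphi_+\le2\varphi$ in the balanced case.

For the upper bound, let the learner return a live interpolant whose flatness $\hat F$ exceeds the infimum over live interpolants by at most $F$.
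Deleting the teacher's inactive neurons gives a live interpolant with the teacher's flatness.
Hence $\E\hat F\le2F$.
From the definition, $R_\varphi(n,\hat F)\le(1+\hat F/F)R_\varphi(n,F)$.
Thm.~\ref{thm:upper} now bounds the expected error by
\[
C\log^2n\,\bigl(3R_\varphi(n,F)+n^{-1/2}\bigr)+1/n .
\]
Taking $\alpha=1$ shows that $\varphi(T)\le FT$.
The choice $T=2n^{1/(q+1)}$ then gives $R_\varphi(n,F)\ge\frac12n^{-1/(q+1)}\ge\frac12n^{-1/3}$, which absorbs the last two terms. \qed
\end{proof}

\subsection{Proof of Cor.~\ref{cor:stability}}\label{app:stability}
\begin{proof}
Part (a) follows from $\Flat(\theta)\le2B/\eta$ and Thm.~\ref{thm:upper}.

For (b), the identity in \eqref{eq:second} and stability give
$\frac{\eta}{B}\sum_iK_\theta(x_i)H_i\preceq2\sum_iH_i$.
Take the trace over the block of neuron $r$, and divide by $\lambda(\|\beta_r\|)$.
This shows that the average of $K_\theta(x_i)$ over the samples at which the neuron is active is at most $2B/\eta$.
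Such samples exist, and each has $K_\theta(x_i)\ge\lambda(\|\beta_r\|)$.
Therefore $\lambda(\|\beta_r\|)\le2B/\eta$ for every $r$.

By the two assumptions on $\lambda$, there is $c'>0$ such that $\lambda(\alpha)\ge c'\alpha$ whenever $\lambda(\alpha)\le2B/\eta$.
The flatness of $\theta$ in the balanced metric is thus at most $(2/c')\Flat(\theta)\le4B/(c'\eta)$.
Applying Thm.~\ref{thm:upper} to the balanced metric proves (b).

For (c), if $\liminf_{\alpha\to0}\lambda(\alpha)/\alpha=0$, then $\varphi_+\equiv0$.
If $\liminf_{\alpha\to\infty}\lambda(\alpha)$ is finite, then it bounds $\varphi_+$.
In either case $\varphi_\infty:=\sup_T\varphi_+(T)<\infty$.

Use the teacher of Appendix~\ref{app:lower} with $\epsilon=1$, all signs positive, and $T$ so large that $N\ge2n$.
Let $P$ be uniform on the sites, and keep only the neurons of the sampled sites.
This live interpolant predicts $0$ at the unsampled sites, which have label $1$ and total mass at least $1/2$.
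By \eqref{eq:spike}, $K_\theta(x_i)\le2(\varphi_\infty+1)$ for all $i$.
Hence $\|\mathrm{Id}-\eta A_I\|\le1$ for every batch when $\eta\le\eta_0:=1/(\varphi_\infty+1)$. \qed
\end{proof}

\end{document}
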